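# How Accurate Should the Normal Vectors Be? Convergence Rates of Conditional Extragradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional extragradient algorithms add normal vectors of the feasible set to the operator of a variational inequality. We ask how accurately these vectors should cancel the operator near a solution $x_*$ on a curved boundary, and show that the projection variants have opposite needs. Suppose that the uncancelled normal component has order $\|x^k-x_*\|^a$, with $0<a<1$. To reach accuracy $\varepsilon$, the first variant needs $\Theta(\varepsilon^{-2(1-a)})$ iterations, and the second converges linearly. For random stepsizes and generic data in $\mathbb R^n$, $n\ge3$, the third variant needs $\Omega(\varepsilon^{-a/2})$ iterations on average, and this order is exact in $\mathbb R^3$. The proof also covers the classical hybrid method of Haugazeau type in the plane. Its best iterate has error $k^{-2+o(1)}$ for almost every sequence of stepsizes, although the worst sequences give $1/k$.

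## 1 Introduction

This paper studies the speed of the conditional extragradient algorithms of Bello-Cruz, Díaz Millán and Phan [3]. Given a closed convex set $C\subseteq\mathbb R^n$ and an operator $T$ defined on $C$, these algorithms solve the variational inequality

$$\text{find } x_*\in C \text{ such that } \langle T(x_*),x-x_*\rangle\ge0\quad\forall x\in C. \tag{1.1}$$

Their analysis relies on the dual problem

$$\text{find } x_*\in C \text{ such that } \langle T(x),x-x_*\rangle\ge0\quad\forall x\in C. \tag{1.2}$$

We work near a regular solution $x_*$, in the following sense.

**(A1)** $T$ is continuous on $C$ and of class $C^2$ near $x_*$.

**(A2)** The point $x_*$ is the only solution of (1.1), and it solves (1.2).

**(A3)** One of two cases holds.

- *Boundary case:* $T(x_*)\neq0$, $\operatorname{int}C\ne\varnothing$, and near $x_*$ the boundary of $C$ is a $C^3$ hypersurface with positive definite second fundamental form.
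- *Interior case:* $x_*\in\operatorname{int}C$, and $\langle DT(x_*)\xi,\xi\rangle>0$ for all $\xi\ne0$.

Put $d:=n-1$ in the boundary case and $d:=n$ in the interior case. Monotonicity is not assumed. For instance, the nonmonotone Example 5.1 of [3] belongs to the boundary case.

### 1.1 Conditional Extragradient Algorithm

We recall Conceptual Algorithm F of [3]. Here $P_C$ denotes the projection onto $C$, and $\mathcal N_C$ its normal cone.

> **Algorithm 1.1.** Fix $\delta,\vartheta\in(0,1)$ and stepsizes $\beta_k\in[\check\beta,\hat\beta]\subset(0,\infty)$.
>
> **Step 0 (Initialization).** Choose $x^0\in C$.
>
> **Step 1 (Stopping Test).** Stop if $x^k$ solves (1.1).
>
> **Step 2 (Linesearch).** Choose $u^k\in\mathcal N_C(x^k)$. For $\alpha=1,\vartheta,\vartheta^2,\dots$, put
> $$z=P_C\big(x^k-\beta_k(T(x^k)+\alpha u^k)\big),\qquad \bar x=\alpha z+(1-\alpha)x^k,$$
> and choose $v\in\mathcal N_C(\bar x)$, until
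> $$\langle T(\bar x)+v,x^k-z\rangle\ge\delta\langle T(x^k)+\alpha u^k,x^k-z\rangle.$$
>
> **Step 3 (Projection).** Let
> $$H_k:=\{y:\langle T(\bar x)+v,y-\bar x\rangle\le0\},\qquad W_k:=\{y:\langle y-x^k,x^0-x^k\rangle\le0\}.$$
> Compute $x^{k+1}$ by one of the following rules, and return to Step 1.
>
> - **Variant F.1:** $x^{k+1}=P_C(P_{H_k}(x^k))$.
> - **Variant F.2:** $x^{k+1}=P_{C\cap H_k}(x^k)$.
> - **Variant F.3:** $x^{k+1}=P_{C\cap H_k\cap W_k}(x^0)$.

In [3] the normals are bounded by a constant $M$. Any $M>\|T(x_*)\|$ accommodates the choices made below.

The use of normals comes from conditional subgradient optimization [8]. With zero normals, the three variants are, up to the form of the linesearch, the methods of Iusem and Svaiter [7], Solodov and Svaiter [13], and Bello Cruz and Iusem [4]. The step of Variant F.3 goes back to Haugazeau [5]; see also [2, 14]. The paper [3] proves convergence for all bounded choices of normals and reports a planar experiment in which normals help. It gives no rates and leaves the choice of normals open.

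Two lines of work on rates are closest to ours. For Fejér-type methods, Solodov [12] derives linear and sublinear upper estimates from error bounds. The projection and contraction methods [6, 15] use, in effect, a particular normal vector at $z$, and they converge linearly under an error bound.

For Haugazeau's method under linear regularity, Pang [11, Theorem 4.8] proves that
$$\|x_*-x^0\|^2-\|x^k-x^0\|^2=O(1/k),\qquad \|x^k-x_*\|=O(k^{-1/2}).$$
He shows by an example with two halfspaces that the first estimate is attained, and suggests that this behavior is typical [11, Section 7]. Convergence of stochastic versions is studied in [10].

### 1.2 Main Results

In the boundary case, a normal vector can do only one thing: cancel part of the normal component of $T$. We ask **how much of that component should be left**. Say that the normals have *order* $a\in[0,1]$ if what is left is comparable to $\|x^k-x_*\|^a$. Zero normals have order $0$, and every order can be realized without knowing $x_*$.

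Let $N_i(\varepsilon)$ be the first $k$ at which Variant F.$i$ satisfies $\|x^k-x_*\|\le\varepsilon$. The table gives its size for starting points near $x_*$, taken on the boundary in the boundary case. In the last column the data are generic, and the stepsizes are independent and uniform on an interval, which may be arbitrarily short.

| Normals | $N_1(\varepsilon)$ | $N_2(\varepsilon)$ | $\mathbb E\,N_3(\varepsilon)$ for $d=2$ |
|---|---|---|---|
| $a=0$ | $\Theta(\varepsilon^{-2})$ | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ in Example 5.1 below |
| $0<a<1$ | $\Theta(\varepsilon^{-2(1-a)})$ | $O(\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-a/2})$ |
| $a=1$, or interior case | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-1/2})$ |

The last column is our main result (Theorem 4.7), and its lower bound holds for every $d\ge2$ (Theorem 4.5). To our knowledge, it is new even in the interior case, where no normals are involved. We also show that $1/k$ is the exact rate for the worst stepsizes, and the almost sure rate for an open set of problems with $d=3$ (Theorem 4.9).

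Section 2 analyzes the linesearch. Section 3 treats Variants F.1 and F.2, and Section 4 treats Variant F.3. Examples and open questions follow in Sections 5 and 6.

## 2 Preliminaries

We write $A\lesssim B$ if $A$ is at most a constant multiple of $B$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The letter $c$ denotes a positive constant that may change from line to line. Constants never depend on $k$ or on the sequence $(\beta_k)$. Until Section 4, they do not depend on $x^0$ either. Put
$$r_k:=\|x^k-x_*\|,\qquad \rho:=r_0.$$

**Fact 2.1** (See [3, Section 4]). *We have $x_*\in H_k$ for all $k$. Moreover:*

1. *In Variant F.1, $r_{k+1}^2\le r_k^2-\operatorname{dist}(x^k,H_k)^2$.*
2. *In Variant F.2, $r_{k+1}^2\le r_k^2-\|x^{k+1}-x^k\|^2$.*
3. *In Variant F.3, $x_*\in W_k$, and hence $r_k^2+\|x^k-x^0\|^2\le\rho^2$.*

In the boundary case, let $\Sigma$ be a small neighborhood of $x_*$ in $\operatorname{bd}C$, and let $\nu$ be the outer unit normal. In the interior case, let $\Sigma\subset C$ be a small ball around $x_*$, and put $\nu:=0$. In both cases define, on $\Sigma$,
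$$\gamma(x):=-\langle T(x),\nu(x)\rangle,\qquad g(x):=T(x)+\gamma(x)\nu(x).$$
Thus $g$ is the tangential part of $T$, and $g(x_*)=0$. Let $E:=\nu(x_*)^\perp$, a space of dimension $d$. Let $\Pi$ be the orthogonal projector onto $E$, and let $G:=Dg(x_*):E\to E$.

For $x\in\Sigma$, with $r=\|x-x_*\|$ and $\xi=\Pi(x-x_*)$, Taylor's formula gives
$$x-x_*=\xi+O(r^2),\qquad g(x)=G\xi+O(r^2). \tag{2.1}$$
The field $\nu$ is Lipschitz. In the boundary case, positive curvature gives
$$\langle\nu(x),x-y\rangle\asymp\|x-y\|^2\qquad(x,y\in\Sigma). \tag{2.2}$$

**Lemma 2.2.** *We have $\langle G\xi,\xi\rangle>0$ for all $\xi\in E\setminus\{0\}$.*

*Proof.* In the interior case this is assumed. In the boundary case, $G=\Pi DT(x_*)|_E+\gamma(x_*)S$, where $S=D\nu(x_*)$ is positive definite and $\gamma(x_*)=\|T(x_*)\|>0$. Expanding (1.2) along $\Sigma$ to second order gives
$$\langle DT(x_*)\xi,\xi\rangle+\tfrac12\gamma(x_*)\langle S\xi,\xi\rangle\ge0.$$
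Hence $\langle G\xi,\xi\rangle\ge\frac12\gamma(x_*)\langle S\xi,\xi\rangle$. ∎

Throughout, we assume
$$\hat\beta\|G\|<1-\delta. \tag{2.3}$$
For $\beta\in[\check\beta,\hat\beta]$, the quadratic forms
$$q_\beta(\xi):=\beta\langle(I-\beta G)G\xi,G\xi\rangle,\qquad \tilde q_\beta(\xi):=\langle G(I-\beta G)\xi,(I-\beta G)\xi\rangle$$
are then comparable to $\|\xi\|^2$, and
$$\langle G(I-\beta G)\xi,\xi\rangle=q_\beta(\xi)+\tilde q_\beta(\xi). \tag{2.4}$$

### 2.1 The Linesearch with Normal Vectors

Consider one iteration. We drop the index $k$ and mark quantities at step $k+1$ by $+$. Let $z$ and $v$ be the point and the normal tried at $\alpha=1$. In the boundary case, if $x,z\in\Sigma$, then
$$T(x)+u=g(x)-s'\nu(x),\qquad T(z)+v=g(z)-s''\nu(z) \tag{2.5}$$
for unique numbers $s'$ and $s''$. We call them the *defects* of $u$ and $v$.

**Definition 2.3** (order). A rule for choosing normals has *order* $a\in[0,1]$ if, near $x_*$, the defects satisfy $s'\asymp s''\asymp s$, where
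$$s:=r^a.$$
The rule may depend measurably on the past and on the current stepsize. In the interior case, we set $a:=1$ and $s'=s''=s:=r$.

Since $\|g(x)\|\asymp r$, a computable rule of order $a\in(0,1]$ is
$$u=\big(\gamma(x)-\|g(x)\|^a\big)\nu(x),\qquad v=\big(\gamma(z)-\|g(x)\|^a\big)\nu(z). \tag{2.6}$$

**From now on we fix a rule of order $a$, and we take $x^0\in\Sigma\setminus\{x_*\}$ with $\rho$ sufficiently small.** Fact 2.1 gives $r\le\rho$, so $r\le s\le1$. Write
$$b:=T(z)+v,\qquad h(y):=\langle b,y-z\rangle.$$

**Lemma 2.4.** *If $x\in\Sigma\setminus\{x_*\}$, then the following hold.*

1. *The linesearch accepts $\alpha=1$, so $H=\{h\le0\}$. Moreover, $z\in\Sigma$, $\|x-z\|\asymp r$, $h(x)\asymp r^2$ and $\|b\|\asymp s$.*
2. *Every $y\in C\cap H$ satisfies $\|y-x\|\gtrsim r$.*
3. *If $a>0$, then*
$$g(z)=G(I-\beta G)\xi+O(rs),\qquad h(x)=q_\beta(\xi)+O(r^2s),\qquad h(x_*)\le-cr^2.$$

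*Proof.* (1) Let $w=x-\beta g(x)+\beta s'\nu(x)$, so that $z=P_C(w)$. Since $P_C(x+\beta s'\nu(x))=x$, we have $\|x-z\|\le\beta\|g(x)\|\lesssim r$. In the interior case, $z=w$.

In the boundary case, $\langle\nu(x),w-x\rangle>0$. Hence $z\in\Sigma$ and $w-z=\lambda\nu(z)$, with $0\le\lambda\le\|w-x\|\lesssim s$. Projecting this identity onto $\nu(x)^\perp$ gives
$$\beta g(x)=x-z+O(s\|x-z\|). \tag{2.7}$$
Thus (2.7) holds in both cases, and $\|x-z\|\asymp r$.

Put $A:=\langle T(x)+u,x-z\rangle$. The projection inequality gives $A\ge\|x-z\|^2/\beta$. By (2.3), near $x_*$ the field $g$ has a Lipschitz constant $L$ with $\hat\beta L\le1-\delta$. Therefore
$$\begin{aligned}h(x)&=A+\langle g(z)-g(x),x-z\rangle+s'\langle\nu(x),x-z\rangle+s''\langle\nu(z),z-x\rangle\\&\ge A-L\|x-z\|^2\ge\delta A.\end{aligned}$$
So $\alpha=1$ is accepted, and $h(x)\gtrsim r^2$. Also,
$$h(x)=\langle g(z),x-z\rangle+O(sr^2)\lesssim r^2. \tag{2.8}$$
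In the boundary case, $\|b\|^2=\|g(z)\|^2+(s'')^2\asymp s^2$. In the interior case, $h(x)/\|x-z\|\le\|b\|\lesssim r$, so again $\|b\|\asymp s$.

(2) Since $h(y)\le0$ and $\langle\nu(x),x-y\rangle\ge0$, we have
$$h(x)\le\langle b,x-y\rangle\le\big\langle g(z)-s''(\nu(z)-\nu(x)),x-y\big\rangle\lesssim r\|x-y\|.$$

(3) By (2.1) and (2.7), $x-z=\beta G\xi+O(rs)$ and $z-x_*=(I-\beta G)\xi+O(rs)$. Together with (2.8), this gives both expansions. It also gives $h(x_*)=-\tilde q_\beta(\xi)+O(r^2s)$, and $s\le\rho^a$ is small. ∎

**Proposition 2.5.** *In each variant, all iterates belong to $\Sigma$.*

*Proof.* Since $r_k\le\rho$, only the boundary case needs an argument. Let $x\in\Sigma$. We must show that $x^+\notin\operatorname{int}C$. Since $\|b\|\lesssim s$,
$$\langle w,b\rangle=-s''+O(\rho s)<0\quad\text{whenever }w=\nu(z)+O(\rho). \tag{2.9}$$
We have $P_H(x)=x-\lambda b$ with $\lambda\ge0$. Taking $w=\nu(x)$ shows that $P_H(x)\notin\operatorname{int}C$. Likewise, $w=\nu(x^0)$ gives $P_H(x^0)\notin\operatorname{int}C$.

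This settles Variant F.1. It also settles Variant F.2, where $x^+\in\operatorname{int}C$ would imply $x^+=P_H(x)$.

In Variant F.3, suppose that $x^+\in\operatorname{int}C$. Then $x^+=P_{H\cap W}(x^0)\ne P_H(x^0)$, so $x^+\in\operatorname{bd}W$. By Pythagoras' theorem, $x^+$ is the projection of $x$ onto $H\cap\operatorname{bd}W$. Thus $x^+=x-\lambda Qb$, where $\lambda\ge0$ and $Q$ is the orthogonal projector onto $(x^0-x)^\perp$. By (2.2),
$$Q\nu(x)=\nu(x)+O(\rho)=\nu(z)+O(\rho). \tag{2.10}$$
Now (2.9) gives $\langle\nu(x),x^+-x\rangle=-\lambda\langle Q\nu(x),b\rangle\ge0$, which contradicts $x^+\in\operatorname{int}C$. ∎

## 3 Convergence Rates of Variants F.1 and F.2

**Theorem 3.1.** *If $0\le a<1$, then Variant F.1 satisfies $r_k\asymp k^{-1/(2-2a)}$ as $k\to\infty$, and $N_1(\varepsilon)\asymp\varepsilon^{-2(1-a)}$. If $a=1$, it converges Q-linearly.*

*Proof.* We have $x^+=P_C(x-\lambda b)$, with $\lambda=h(x)/\|b\|^2\asymp r^2/s^2$. Fact 2.1 gives
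$$r^2-r_+^2\ge h(x)^2/\|b\|^2\asymp r^4/s^2.$$
On the other hand, $x=P_C(x+\lambda s''\nu(x))$, so
$$r-r_+\le\|x^+-x\|\le\lambda\|g(z)-s''(\nu(z)-\nu(x))\|\lesssim r^3/s^2.$$
Hence $r-r_+\asymp r^{3-2a}$. For $a=1$, this is Q-linear convergence. For $a<1$ and small $\rho$, it implies $r_+^{2a-2}-r^{2a-2}\asymp1$, and we sum over $k$. ∎

**Theorem 3.2.** *Variant F.2 converges Q-linearly for every $a\in[0,1]$.*

*Proof.* Lemma 2.4(2) gives $\|x^+-x\|\gtrsim r$. Apply Fact 2.1(2). ∎

## 4 Convergence Rate of Variant F.3

In this section $0<a\le1$, and constants may depend on $x^0$ unless stated otherwise. Define
$$\Delta(y):=\rho^2-\|y-x^0\|^2,\qquad \Delta_k:=\Delta(x^k).$$
The point $x^+$ maximizes $\Delta$ over $C\cap H\cap W$. With $m:=\|x^+-x\|$, the decrease in one step is
$$D:=\Delta-\Delta_+=m^2+2\langle x^+-x,x-x^0\rangle, \tag{4.1}$$
and both terms on the right are nonnegative.

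**Lemma 4.1.** *We have $r^2\le\Delta\le2\rho r$, $\ D\ge m^2\gtrsim r^2$, and $\Delta_+\gtrsim\Delta$. Consequently, the algorithm never stops, $\Delta_k\lesssim1/k$, and $N_3(\varepsilon)\lesssim1/\varepsilon$.*

*Proof.* The bounds on $\Delta$ follow from Fact 2.1(3) and the triangle inequality. The bound on $m$ is Lemma 2.4(2).

By Lemma 2.4, the point $y=x_*+t(x-x_*)$ lies in $H$ for a fixed $t\in(0,1)$. By convexity it also lies in $C\cap W$. Since $\Delta(\cdot)$ is concave and $\Delta(x_*)=0$, we get $\Delta_+\ge\Delta(y)\ge t\Delta$.

Finally, as in [11], $D\gtrsim\Delta^2$ gives $\Delta_k\lesssim1/k$. Then $\sum_{j=k}^{2k}r_j^2\lesssim\Delta_k$ gives $\min_{j\le2k}r_j\lesssim1/k$. ∎

In particular, $r_k\to0$ uniformly in the stepsizes. **All statements below about a single step concern indices $k\ge k_0$**, where $k_0$ is large and independent of $(\beta_k)$. By Lemma 4.1, $\Delta_{k_0}$ is bounded away from zero.

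### 4.1 Analysis of One Step

Let
$$p:=\Pi(x^0-x_*)\ne0,\qquad e:=p/\|p\|,\qquad F:=E\cap e^\perp,$$
and let $\Pi_F$ be the orthogonal projector onto $F$. For $\xi\in E$, define
$$l_\beta(\xi):=\Pi_FG(I-\beta G)\xi,\qquad \Phi_\beta(\xi):=\xi-\frac{q_\beta(\xi)}{\|l_\beta(\xi)\|^2}\,l_\beta(\xi).$$
The map $\Phi_\beta$, defined where $l_\beta\neq0$, will be the first-order model of a step.

We decompose the normal vector of $H$ as
$$b=l+\mu(x^0-x)-\tilde s\,\nu(z),\qquad l\perp x^0-x,\quad l\perp\nu(z). \tag{4.2}$$
In the interior case we put $\tilde s:=s$. We claim that
$$l=l_\beta(\xi)+O(rs),\qquad\mu=O(r),\qquad\tilde s\asymp s. \tag{4.3}$$
Indeed, the projector onto $\{x^0-x,\nu(z)\}^\perp$ is $\Pi_F+O(r)$, so the first estimate follows from Lemma 2.4(3). Let $p_z$ be the projection of $x^0-x$ onto $\nu(z)^\perp$. Then $g(z)=l+\mu p_z$ is an orthogonal decomposition and $p_z\to p$, so $\mu=O(r)$. In the boundary case,
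$$|\tilde s-s''|=|\mu\langle x^0-x,\nu(z)\rangle|\le\|g(z)\|\,\frac{|\langle x^0-x,\nu(z)\rangle|}{\|p_z\|}.$$
As $k\to\infty$, the last fraction tends to a number which, by (2.2), is $O(\rho)$ with a constant independent of $x^0$. Since $\rho$ is small, $\tilde s\asymp s$.

The progress of a step is governed by
$$\theta:=\|l\|/r\lesssim1.$$
Up to a constant factor, this is the sine of the angle between the tangential parts of the normals of $H$ and $W$.

**Lemma 4.2.** *The following hold.*

1. *There is $A_0>0$ such that $\theta\le A_0\sqrt s$ implies $\Delta_+\le(1-c)\Delta$.*
2. *We always have $m\lesssim r/\max\{\theta,\sqrt s\}$ and $D\lesssim r\min\{1,s/\theta^2\}$.*
3. *Fix $\theta_0>0$. If $\theta\ge\theta_0$, then, uniformly as $k\to\infty$,*
$$x^+-x_*=\Phi_\beta(\xi)+o(r),\qquad D=\|\xi-\Phi_\beta(\xi)\|^2+o(r^2)\asymp r^2.$$

*Proof.* By (4.2),
$$0\ge h(x^+)=h(x)+\langle l,x^+-x\rangle-\mu\langle x^+-x,x-x^0\rangle+\tilde s\langle\nu(z),z-x^+\rangle-\tilde s\langle\nu(z),z-x\rangle.$$
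The term containing $\mu$ is $O(rD)$, by (4.1). In the boundary case, Proposition 2.5 and (2.2) give $\langle\nu(z),z-x^+\rangle\ge cm^2-O(r^2)$. Therefore
$$h(x)+csm^2\le\langle l,x-x^+\rangle+O(rD)+O(sr^2). \tag{4.4}$$
This also holds in the interior case, since there $sm^2\le rD$. As $h(x)\asymp r^2$ and $s$ is small, we obtain
$$r^2+sm^2\lesssim\theta rm+rD. \tag{4.5}$$
If $\theta\le A_0\sqrt s$, then $\theta rm\le A_0(r^2+sm^2)$. For small $A_0$, (4.5) then gives $D\gtrsim r\gtrsim\Delta$. This proves (1).

Now suppose that $\theta\ge A_1\sqrt s$, where $A_1$ is a large constant. We bound $D$ by constructing a feasible point. Put $t_0:=h(x)/\|l\|\asymp r/\theta$, so that $r\lesssim t_0\lesssim\sqrt r$. For $t\in[t_0,2t_0]$ and a constant $K$, let
$$y:=x-t\,l/\|l\|-Kt^2Q\nu(z),$$
with $Q$ as in (2.10). Then $y\in\operatorname{bd}W$.

In the interior case, $y\in C$. In the boundary case, let $\varphi$ be the signed distance to $\operatorname{bd}C$, negative inside $C$. It is of class $C^2$ near $x_*$. We have $\langle\nu(x),l\rangle=O(r\|l\|)$, and $\langle\nu(x),Q\nu(z)\rangle\ge1/2$ by (2.10). Hence
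$$\varphi(y)\le O(rt)-\tfrac12Kt^2+O(t^2+K^2t^4).$$
We fix $K$ so large that $y\in C$ for all small $r$.

Next, (4.2) gives $h(y)\le h(x)-t\|l\|+K'st^2$ for some constant $K'>0$. Take $t=(1+\eta)t_0$, where
$$\eta:=4K'st_0^2/h(x)\asymp s/\theta^2.$$
If $A_1$ is large, then $\eta\le1$, and so $h(y)\le0$. Thus $y\in C\cap H\cap\operatorname{bd}W$, and
$$m^2\le D\le\|y-x\|^2\le t_0^2\big(1+O(s/\theta^2)\big). \tag{4.6}$$

Since $r\le s$ and $D\le\Delta\lesssim r$, this proves (2) when $\theta\ge A_1\sqrt s$. When $\theta<A_1\sqrt s$, the bound $D\lesssim r$ suffices for $D$. Moreover, (4.5) then gives $sm^2\lesssim\sqrt s\,rm+r^2$, so $m\lesssim r/\sqrt s$.

Finally, let $\theta\ge\theta_0$. Then $t_0\asymp r$, and (4.4) and (4.6) give
$$\langle l/\|l\|,x-x^+\rangle\ge t_0(1-O(s)),\qquad m^2\le D\le t_0^2(1+O(s)).$$
It follows that $\|x-x^+-t_0l/\|l\|\|^2=O(sr^2)$ and $D=t_0^2(1+O(s))$. We obtain (3) from (2.1), (4.3) and Lemma 2.4(3). ∎

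A small $\theta$ can throw the iterate far from $x_*$ in a direction close to $F$. The next lemma shows that the iterate then returns at a geometric rate, without decreasing a quantity comparable to $\Delta$. From now on, $d\ge2$.

**Lemma 4.3.** *There are $R\ge1$ and $\omega\in(0,1)$ such that $V:=\Delta-\omega r^2$ satisfies $V\asymp\Delta$ and*
$$r>R\Delta\quad\Longrightarrow\quad V_+\ge V\ \text{ and }\ r_+\le(1-c)r.$$

*Proof.* Let $\xi\in F$ be a unit vector. By (2.4), $\langle l_\beta(\xi),\xi\rangle=q_\beta(\xi)+\tilde q_\beta(\xi)$. Hence $l_\beta(\xi)\ne0$, and
$$\frac{\|\xi\|^2-\|\Phi_\beta(\xi)\|^2}{\|\xi-\Phi_\beta(\xi)\|^2}=1+\frac{2\tilde q_\beta(\xi)}{q_\beta(\xi)}.$$
By compactness and homogeneity, there is a conic neighborhood of $F\setminus\{0\}$ on which $\|l_\beta(\xi)\|\gtrsim\|\xi\|$ and the ratio on the left is at least $1+c$.

For an iterate, (2.1) gives
$$\Delta=2\langle x-x_*,x^0-x_*\rangle-r^2=2\langle\xi,p\rangle+O(r^2). \tag{4.7}$$
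So $\xi$ lies in that neighborhood if $r>R\Delta$ and $R$ is large. Lemma 4.2(3) then gives $\omega(r^2-r_+^2)\ge D\gtrsim r^2$ for a fixed $\omega<1$, which proves the implication. Finally, $(1-\omega)\Delta\le V\le\Delta$, because $r^2\le\Delta$. ∎

Call an index $k\ge k_0$ *central* if $r_k\le R\Delta_k$, and *lateral* otherwise. At a central index, Lemmas 4.1 and 4.2 give
$$r\asymp\Delta\asymp V\asymp V_+,\qquad r_+\le r+m\lesssim m\lesssim\frac{V}{\max\{\theta,\sqrt s\}}. \tag{4.8}$$
At lateral indices, $r/V$ exceeds $1$ and decreases geometrically. Thus the first central index is bounded by a constant, and the gap between a central index and the next one is
$$O\Big(1+\log^+\frac1{\max\{\theta,\sqrt s\}}\Big). \tag{4.9}$$
Since $r$ decreases and $V$ does not decrease at lateral indices, (4.8) also gives, for all large $k$,
$$r_k\lesssim\Delta_k^{1-a/2}. \tag{4.10}$$

### 4.2 A Lower Bound in Every Dimension

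For the rest of Section 4 we assume:

**(A4)** $\check\beta<\hat\beta$, and $p$ is not an eigenvector of $G$.

Unless $G$ is a multiple of the identity, this excludes only a null set of starting points in $\Sigma$. Some exclusion is necessary. If $C=\mathbb R^n$, $T$ is linear and $p$ is an eigenvector, then the iterates stay on a line and converge linearly.

Probabilities refer to independent stepsizes that are uniformly distributed on $[\check\beta,\hat\beta]$. We write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on $\beta_0,\dots,\beta_{k-1}$.

**Lemma 4.4.** *For all $\xi\in E$,*
$$\|\Pi_FG\xi\|+\|\Pi_FG^2\xi\|\gtrsim\|\xi\|. \tag{4.11}$$
*Moreover, $\mathbb P_k(\theta_k\le t)\lesssim t+s_k$ for all $t>0$.*

*Proof.* Suppose that both terms in (4.11) vanish and $\xi\ne0$. Then $G\xi$ is a nonzero multiple of $p$, and $G(G\xi)$ is a multiple of $p$. This contradicts (A4), so (4.11) holds.

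Let $\|\xi\|=1$, and recall that $l_\beta(\xi)=\Pi_FG\xi-\beta\Pi_FG^2\xi$. If $t$ is small and $\|l_\beta(\xi)\|\le t$ for some $\beta\in[\check\beta,\hat\beta]$, then (4.11) forces $\|\Pi_FG^2\xi\|\gtrsim1$. The set of such $\beta$ therefore has diameter $O(t)$. Now use (4.3). ∎

**Theorem 4.5.** *Let $d\ge2$ and $0<a\le1$. Then*
$$\mathbb P\big(N_3(\varepsilon)\le k\big)\lesssim k\,\varepsilon^{a/2}\qquad(k\ge k_0).$$
*Consequently, $\mathbb E\,N_3(\varepsilon)\gtrsim\varepsilon^{-a/2}$ as $\varepsilon\to0$, and almost surely $r_k\ge k^{-2/a-o(1)}$.*

*Proof.* Put $Y_k:=V_k^{-a/2}$. At a lateral index, $Y_{k+1}\le Y_k$. At a central index, (4.8) gives $V-V_+\le D+r_+^2\lesssim D$. By the mean value theorem and Lemma 4.2(2),
$$Y_{k+1}-Y_k\lesssim V^{-a/2}\,\frac DV\lesssim s^{-1/2}\min\{1,s/\theta^2\}.$$
Lemma 4.4 gives
$$\mathbb E_k\min\{1,s/\theta^2\}=\int_0^1\mathbb P_k\big(\theta<\sqrt{s/t}\,\big)\,dt\lesssim\sqrt s.$$
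Thus $\mathbb E_k(Y_{k+1}-Y_k)\lesssim1$ at every index, and $\mathbb EY_k\lesssim k$.

If $N_3(\varepsilon)\le k$, then $\Delta_k\le2\rho\varepsilon$, so $Y_k\gtrsim\varepsilon^{-a/2}$. Markov's inequality gives the probability estimate. Taking $k$ to be a small multiple of $\varepsilon^{-a/2}$ gives the bound on the mean. The almost sure bound follows from the Borel–Cantelli lemma, with $\varepsilon=2^{-j}$ and $k=\lfloor2^{aj/2}j^{-2}\rfloor$, and from the monotonicity of $N_3$. ∎

### 4.3 The Exact Rate for $d=2$

Let $d=2$, and let $f$ be a unit vector spanning $F$. The map $\Phi_\beta$ preserves $\langle\xi,e\rangle$. It acts on the slope $t=\langle\xi,f\rangle/\langle\xi,e\rangle$ by
$$B_\beta(t):=t-\frac{q_\beta(e+tf)}{\langle l_\beta(e+tf),f\rangle}. \tag{4.12}$$
The numerator is a positive quadratic polynomial in $t$. By (2.4), the denominator is affine in $t$, with slope $q_\beta(f)+\tilde q_\beta(f)>0$. So $B_\beta$ has a single real pole, which we call $t_\beta$.

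After an increasing affine change of the variable, depending on $\beta$, the map becomes
$$B(t)=t-\kappa\,\frac{1+t^2}{t-\bar t},\qquad\kappa=\frac{q_\beta(f)}{q_\beta(f)+\tilde q_\beta(f)}\in(0,1).$$
This is a transformation of Boole type. Such maps are known to preserve a Cauchy law [1, 9]. We need only the fact that $B$ expands the Cauchy metric, which can be checked directly. We have
$$B'(t)=1-\kappa+\frac{\kappa(1+\bar t^{\,2})}{(t-\bar t)^2},\qquad B(t)-i=(t-i)\,\frac{(1-\kappa)t-\bar t-\kappa i}{t-\bar t}.$$
Taking the squared modulus in the second identity, we obtain, for $t\ne\bar t$,
$$\frac{B'(t)(1+t^2)}{1+B(t)^2}=1+\frac{\kappa(1-\kappa)(1+t^2)}{((1-\kappa)t-\bar t)^2+\kappa^2}\ge1+c. \tag{4.13}$$

**Lemma 4.6.** *There is an integer $J$ such that, at every central index $k$,*
$$\mathbb P_k\big(\Delta_{k+J+1}\le(1-c)\Delta_k\big)\gtrsim\Delta_k^{a/2}.$$

*Proof.* The map $\beta\mapsto t_\beta$ is continuous, and it is injective by (4.11). Let $U$ be the image under this map of the open middle third of $[\check\beta,\hat\beta]$. It is a bounded open interval.

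**Part 1: every slope can be steered into $U$.** Fix $t\in\mathbb R$, and put $\xi=e+tf$. As a polynomial in $\beta$, the numerator in (4.12) has degree exactly two, because $\langle G^2\xi,G\xi\rangle>0$. The denominator has degree at most one, and it is not identically zero by (4.11). Hence $\beta\mapsto B_\beta(t)$ is a nonconstant rational function. Its values on $[\check\beta,\hat\beta]$ therefore contain a nonempty open interval $U_0$.

Now let $\beta$ be the midpoint of $[\check\beta,\hat\beta]$, and put $U_{j+1}:=B_\beta(U_j)$ for as long as $U_j\cap U=\varnothing$. Such an interval $U_j$ does not contain the pole, so $B_\beta$ is increasing on it. By (4.13), its length in the metric $dt/(1+t^2)$ of the normalized variable grows by a factor of at least $1+c$. The whole line has length $\pi$, so some $U_j$ meets $U$. We have found a finite sequence of stepsizes that takes $t$ into $U$ and avoids the poles.

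**Part 2: the algorithm reaches $U$ with probability bounded below.** At a central index, (4.7) gives $\langle\xi,e\rangle\gtrsim r$. So the slope lies in a fixed compact interval.

By continuity, the conclusion of Part 1 persists under small changes of $t$ and of the stepsizes, and under small errors at each step. Take a finite cover of the compact interval. We obtain $J$ and $\eta>0$ such that every slope in the interval has a steering sequence of length at most $J$ that tolerates changes of size $\eta$ in the stepsizes and errors of size $\eta$. Along these paths, the slopes are uniformly bounded and stay uniformly away from the poles of the maps applied.

On such paths $\theta$ is bounded below. By Lemma 4.2(3), the slopes of the actual iterates follow (4.12) with errors $o(1)$, and $\langle\xi,e\rangle$ stays positive. Hence, with conditional probability bounded below, the slope belongs to $U$ at some index $j\in[k,k+J]$.

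**Part 3: the favorable step.** At the first such $j$, there is $\beta'$ in the middle third with $l_{\beta'}(\xi_j)=0$. By (4.3),
$$\theta_j\lesssim|\beta_j-\beta'|+s_j.$$
Since $s_j=o(\sqrt{s_j})$, the event $\theta_j\le A_0\sqrt{s_j}$ has conditional probability $\gtrsim\sqrt{s_j}$. Lemma 4.1 gives $\sqrt{s_j}\gtrsim\Delta_j^{a/2}\gtrsim\Delta_k^{a/2}$. Now apply Lemma 4.2(1). ∎

We can now prove the main result.

**Theorem 4.7.** *Let $d=2$ and $0<a\le1$. Then*
$$\mathbb E\,N_3(\varepsilon)\asymp\varepsilon^{-a/2}\qquad(\varepsilon\to0).$$
*Moreover, almost surely,*
$$\min_{j\le k}r_j=k^{-2/a+o(1)}\qquad\text{and}\qquad r_k\le k^{1-2/a+o(1)}.$$

*Proof.* The lower bounds are in Theorem 4.5. Let $\tau_0$ be the first central index, and let $\tau_{i+1}$ be the $(J+1)$-th central index after $\tau_i$. These are stopping times.

Lemma 4.4 implies $\mathbb P_k(\max\{\theta,\sqrt s\}\le t)\lesssim t$ for all $t>0$. So (4.9) shows that $\tau_{i+1}-\tau_i$ has bounded conditional mean.

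Put $Z_i:=\Delta_{\tau_i}^{-a/2}$. The quantity $V$ can decrease only at central indices, and then only by a bounded factor. Thus $Z_i\le Z_{i+1}\lesssim Z_i$. By Lemma 4.6,
$$\mathbb E_{\tau_i}(Z_{i+1}-Z_i)\gtrsim Z_i\,\Delta_{\tau_i}^{a/2}=1.$$
Let $\iota$ be the first $i$ with $\Delta_{\tau_i}\le\varepsilon/R$. For small $\varepsilon$ and every $j$, summing the last estimate over $i<\min\{\iota,j\}$ gives
$$\mathbb E\min\{\iota,j\}\lesssim\mathbb E\,Z_{\min\{\iota,j\}}\lesssim\varepsilon^{-a/2}.$$
Hence $\mathbb E\,\tau_\iota\lesssim1+\mathbb E\,\iota\lesssim\varepsilon^{-a/2}$. Since $\tau_\iota$ is central, $r_{\tau_\iota}\le\varepsilon$. This proves the bound on the mean.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $N_3(2^{-j})\le j^22^{aj/2}$ for all large $j$. This gives the upper bound on $\min_{j\le k}r_j$. The bound on $r_k$ follows from (4.10), since $\Delta_k\le2\rho\min_{j\le k}r_j$. ∎

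**Corollary 4.8.** *In the boundary case, let $n\ge3$ and $0<a<1$. Then, as $\varepsilon\to0$,*
$$N_1(\varepsilon)\,\big(\mathbb E\,N_3(\varepsilon)\big)^4\gtrsim\varepsilon^{-2}.$$
*If $n=3$, the two sides are comparable.*

*Proof.* Combine Theorems 3.1, 4.5 and 4.7. ∎

### 4.4 When the Rate Is $1/k$

Theorem 4.7 extends neither to all sequences of stepsizes nor to all dimensions. Let $\Lambda:=\Pi_FG|_F$.

**Theorem 4.9.** *Let $d\ge2$ and $0<a\le1$.*

1. *There is a sequence of stepsizes in $\{\check\beta,\hat\beta\}$ for which $r_k\asymp1/k$.*
2. *Suppose that $\Lambda$ has no real eigenvalue. There is $c_0>0$, depending only on $G$ and $e$, such that if $\hat\beta\le c_0\sqrt{\check\beta}$, then almost surely $r_k\asymp1/k$ for all large $k$.*

*Proof.* We first show that it suffices to have $\theta_k\ge\theta_0>0$ for all large $k$. In that case (4.8) bounds $r_+/V_+$ at central indices, and $r/V$ decreases at lateral ones. So eventually $r\asymp\Delta$. Lemma 4.2(3) gives $D\asymp\Delta^2$. Hence $1/\Delta_+-1/\Delta\asymp1$, and $r_k\asymp1/k$.

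(1) By (4.11), $\max\{\|l_{\check\beta}(\xi)\|,\|l_{\hat\beta}(\xi)\|\}\gtrsim\|\xi\|$. At each step, choose a stepsize that attains this maximum, and use (4.3).

(2) The operator $\Lambda$ is invertible, and so is $I-\lambda\Lambda$ for every $\lambda\ge0$. By compactness,
$$\|(I-\lambda\Lambda)w\|\ge c_1(1+\lambda)\|w\|\qquad(w\in F,\ \lambda\ge0).$$
Here and below, $c_1,c_2>0$ depend only on $G$ and $e$.

Let $w=l_\beta(\xi)\ne0$ and $\lambda=q_\beta(\xi)/\|w\|^2$, so that $\xi':=\Phi_\beta(\xi)=\xi-\lambda w$. For any $\beta'\in[\check\beta,\hat\beta]$,
$$l_{\beta'}(\xi')=(I-\lambda\Lambda)w+\beta\Pi_FG^2\xi-\beta'\Pi_FG^2\xi'.$$
Put $X:=\|\xi\|+\lambda\|w\|\ge\max\{\|\xi\|,\|\xi'\|\}$. The hypothesis implies $\hat\beta\le c_0^2$, so we may assume $\hat\beta\|G\|\le1/2$. Then $q_\beta(\xi)\ge\frac12\check\beta\|G\xi\|^2$, and
$$(1+\lambda)\|w\|\ge\max\Big\{2\sqrt{q_\beta(\xi)},\ \lambda\|w\|\Big\}\ge c_2\sqrt{\check\beta}\,X.$$
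If $c_0$ is small, it follows that, for some $\theta_0>0$,
$$\|l_{\beta'}(\xi')\|\ge\Big(c_1c_2\sqrt{\check\beta}-2\hat\beta\|G\|^2\Big)X\ge2\theta_0X.$$

By Lemma 4.4, we may decrease $\theta_0$ so that $\mathbb P_k(\theta_k<\theta_0)\le1/2$ for large $k$. The last display, Lemma 4.2(3) and (4.3) show that, for large $k$, the inequality $\theta_k\ge\theta_0$ implies $\theta_{k+1}\ge\theta_0$. So, almost surely, it holds from some index on. ∎

## 5 Examples

In the first example, adding normal vectors reverses the ranking of Variants F.1 and F.3.

**Example 5.1.** Let $C$ be the unit ball of $\mathbb R^3$, and let
$$T(x)=\big(-\tfrac1{10}x_2,\ \tfrac1{10}x_1,\ -1\big),\qquad\delta=\tfrac14,\qquad[\check\beta,\hat\beta]=\big[\tfrac13,\tfrac12\big].$$
The operator is monotone and has no zeros. Its solution set is therefore a convex subset of the sphere, and it consists of $x_*=(0,0,1)$. The matrix
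$$G=\begin{pmatrix}1&-1/10\\1/10&1\end{pmatrix}$$
has no real eigenvector and satisfies (2.3). So our assumptions hold for every $x^0\ne x_*$ on the sphere near $x_*$.

**Part 1: zero normals.** Theorem 3.1 gives $r_k\asymp k^{-1/2}$ for Variant F.1. For Variant F.3, we have $\|z-x_*\|^2=2(1-z_3)$ and $r_+^2\le2(1-x_3^+)$. Hence the inequality $\langle T(z),x^+-z\rangle\le0$ implies
$$r_+^2\le\|z-x_*\|^2+\tfrac15\|z-x_*\|\,r_+,\qquad\text{so}\qquad r_+\le\tfrac65\|z-x_*\|.$$
Since $z=(x-\beta T(x))/\|x-\beta T(x)\|$, we also have
$$\|z-x_*\|=\Big(\frac{\sqrt{1+\beta^2/100}}{1+\beta}+o(1)\Big)r\qquad(r\to0).$$
Thus $r_+\le0.91\,r$ near $x_*$, and Variant F.3 converges linearly for all stepsizes.

**Part 2: the normals (2.6) with $a=1$.** Now Variant F.1 converges linearly, by Theorem 3.1. By Theorem 4.7, the best iterate of Variant F.3 almost surely has error $k^{-2+o(1)}$.

This reversal cannot occur in the planar experiment of [3], where $d=1$. There $l=0$ in (4.2), so Lemma 4.2(1) gives linear convergence of Variant F.3 for every $a\in(0,1]$.

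**Example 5.2.** Let $C=\mathbb R^n$ and $T(x)=Gx$, so that no normals are involved, and take
$$G=\begin{pmatrix}1&-1\\1&1\end{pmatrix}\qquad\text{or}\qquad G=\begin{pmatrix}1&0&0\\1&1&-1\\0&1&1\end{pmatrix}.$$
The algorithm commutes with scaling, so $x^0$ need not be small. For the first matrix and any $x^0\ne0$, Theorem 4.7 shows that the best iterate of Variant F.3 almost surely has error $k^{-2+o(1)}$. For the second matrix and $x^0=(1,0,0)$, the eigenvalues of $\Lambda$ are $1\pm i$. If $\hat\beta=2\check\beta$ is small, Theorem 4.9 gives $r_k\asymp1/k$ almost surely.

## 6 Conclusion

Near a solution on a curved boundary, the right normal vectors depend on the projection step. Accurate cancellation improves Variant F.1 from the rate $k^{-1/2}$ to a linear rate, and Variant F.2 is linear with or without it. For Variant F.3, accurate cancellation can destroy linear convergence. In $\mathbb R^3$, Corollary 4.8 gives the exact trade-off between the two effects.

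Our results are local, and three questions remain. The first is whether Theorem 4.7 holds for a constant stepsize and almost every starting point. The second is the typical rate of Variant F.3 for $d\ge3$ outside the setting of Theorem 4.9(2); we have shown only that the error of the best iterate lies between $k^{-2/a-o(1)}$ and $O(1/k)$. The third concerns defects of smaller order than $\|x^k-x_*\|$, for which our proof that the iterates stay on the boundary no longer applies.
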